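# Observational Learning in Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents choose one after another between two alternatives, using a private signal and the majority among earlier neighbors. Lorenz, Marciniszyn, and Steger proved that almost all agents choose correctly on the random graph $G_{n,p}$ if $n^{-1}\ll p\ll 1$. We extend their theorem, with exponential bounds, to random subgraphs of an arbitrary host graph under an arbitrary decision order. The density below which learning succeeds on *every* host, given enough observations, has order $1/\log n$. Above it, some nearly complete hosts lead almost everybody astray whenever the first signal is false.

We also show that the network need not be random if the order is. Suppose that no agent shares more than a $c/\log D$ fraction of her neighborhood with another agent, where $D$ is the maximum degree. Then each agent $v$ errs with probability $\Theta(1/\deg v)$, which is the optimal order for any decision rule. Neither expansion nor regularity is required.

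## 1 Introduction

People who see the decisions of others, but not their reasons, may rationally ignore what they know themselves. Banerjee [1] and Bikhchandani, Hirshleifer, and Welch [2] showed that a few false signals can then mislead a population of any size.

Lorenz, Marciniszyn, and Steger [3] found that limited observation removes this danger. In their model each agent sees each predecessor independently with probability $p$. If $n^{-1}\ll p\ll1$, then with probability tending to 1 all but $o(n)$ agents are correct. If $p>0$ is constant, a false cascade has probability bounded away from 0.

Their analysis uses the fact that all agents sample from the same pool, so that a single number describes the state of the process. In a general network each agent has her own pool. Some pools may be misleading while others are not, and the network may amplify the misleading ones. We determine, up to a constant factor, the density at which such amplification becomes possible. We then give a local condition that guarantees learning on a deterministic network.

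### 1.1 Model of Sequential Observational Learning in General Networks

Let $V$ be a set of $n$ agents. One of two equally likely alternatives is correct. Each agent receives a private signal that names the correct alternative with probability $\alpha\in(1/2,1)$, independently of all else. We put $\beta=2\alpha-1$. The agents decide once each and observe the choices of their earlier neighbors. We consider two settings.

*Random subgraph, arbitrary order.* A *host graph* $H$ on $V$ and an order $v_1,\dots,v_n$ are given. The network $H_p$ keeps each edge of $H$ independently with probability $p$. Let $V_j=\{v_1,\dots,v_j\}$. The *pool* $N_i$ of $v_i$ is the set of her $H$-neighbors in $V_{i-1}$, and $d_i=|N_i|$.

The *number of types* $\tau(H)$ is the least $\tau$ for which there are sets $S_1,\dots,S_\tau\subseteq V$ such that every $N_i$ has the form $S_j\cap V_{i-1}$. Always $\tau(H)\le n$. If adjacency depends only on membership in $b$ communities, then $\tau(H)\le b$ for every order. The model of [3] is $H=K_n$, where $\tau=1$.

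*Deterministic graph, random order.* The network is a fixed graph $G$ without isolated vertices, and the order is uniformly random. Let $N(v)$ be the neighborhood of $v$, and let $N[v]=N(v)\cup\{v\}$. The *overlap* of $G$ is
$$\varepsilon(G)=\max_{v\ne w}\frac{|N(v)\cap N[w]|}{\deg v}.$$
Note that $\deg v\ge1/\varepsilon(G)$ for every $v$.

### 1.2 Main Results

All agents use the rule of [3].

**Definition 1 (Decision rule).** *If one alternative leads by at least two among the choices that an agent observes, she takes it. Otherwise she follows her signal.*

**Theorem 1.** *Let $1/2<\alpha<1$ and $0<p\le1$, and let the network be $H_p$.*

*(i) For every host $H$ and every order there is an event $\mathcal G$ such that*
$$\mathbb P[\overline{\mathcal G}]\le3\,\tau(H)\,e^{-\beta^2/(25p)}\qquad\text{and}\qquad \mathbb P[v_i\text{ errs},\ \mathcal G]\le2e^{-\beta^2pd_i/8}\quad\text{for all }i.$$

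*(ii) There is an absolute constant $C$ with the following property. Let $p\le1/2$, $0<\xi<1$, and $M=C/((1-\alpha)p)$. There is an integer $k\le(\xi\beta)^{-4}e^{M}$ such that, for every $n>k$, some host $H$ obtained from $K_n$ by deleting edges inside $V_k$ satisfies*
$$\tau(H)\le C\log(2/\xi)\,e^{\beta^2M}\qquad\text{and}\qquad\mathbb P[v_{k+1},\dots,v_n\text{ all err}]\ge(1-\xi)(1-\alpha).$$

For $H=K_n$, part (i) and Markov's inequality give
$$\mathbb P[\text{more than }t\text{ agents err}]\le\frac{18}{\beta^2pt}+3e^{-\beta^2/(25p)}.\tag{1}$$
This contains the learning theorem of [3] in its whole range. It also allows weak signals, since $(\beta^2n)^{-1}\ll p\ll\beta^2$ suffices.

Part (ii) shows that the factor $\tau(H)$ cannot be removed. For $\alpha$ bounded away from 1 and $p\ll\beta^2$, false cascades can be likely once $\log\tau(H)$ reaches order $\beta^2/p$, and no earlier. In terms of the population size we obtain a threshold.

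**Corollary 1.** *Fix $\alpha$ and let $n\to\infty$.*

*(i) Let $p\le\beta^2/(26\log n)$, and take any hosts and orders. All but $o(n)$ agents are correct with probability $1-o(1)$ if and only if, for every constant $t$, only $o(n)$ agents have $pd_i\le t$.*

*(ii) There is a constant $C_\alpha$ such that, if $C_\alpha/\log n\le p\le1/2$, then on some hosts that differ from $K_n$ only among the first $\sqrt n$ agents, all later agents err with probability $1-\alpha-o(1)$.*

The value $1-\alpha$ is the worst possible on any network (Appendix B). Our second theorem needs no randomness in the network.

**Theorem 2.** *For every $1/2<\alpha<1$ there are constants $c,c_0,C_0>0$ such that the following holds. Let $G$ have maximum degree $D$ and overlap $\varepsilon$, and let the order be uniformly random. Then every agent $v$ satisfies*
$$\mathbb P[v\text{ errs}]\le\frac{16}{\beta^2\deg v}+(2D)^{C_0}e^{-c/\varepsilon}.\tag{2}$$
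*In particular, if $\varepsilon\le c_0/\log(2D)$, then*
$$\frac{1-\alpha}{\deg v+1}\le\mathbb P[v\text{ errs}]\le\frac{17}{\beta^2\deg v}.\tag{3}$$

The lower bound in (3) holds for every decision rule, including the Bayesian one, because $v$ precedes all her neighbors with probability $1/(\deg v+1)$.

The bounds do not involve $n$. They cover hypercubes of large dimension and all $d$-regular graphs without a copy of $K_{2,t}$, for $t\le c_0d/\log(2d)$. They also cover all graphs without 4-cycles whose minimum degree is at least $2c_0^{-1}\log(2D)$, so degrees may differ exponentially. By Markov's inequality, the conclusion of [3] holds on all these graphs as the minimum degree grows.

The proofs start from two facts about a single decision. Write $x_v=1$ if $v$ is correct and $x_v=-1$ otherwise, and let $x(A)=\sum_{v\in A}x_v$. If the choices observed by $v$ sum to $h$, the conditional mean of $x_v$ is the nondecreasing function
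$$\phi(h)=\begin{cases}1&h\ge2,\\ \beta&|h|\le1,\\-1&h\le-2.\end{cases}$$
A *margin* is a finite sum $Z$ of independent $\{0,\pm1\}$-valued variables. Its *size* $\nu$ is the expected number of nonzero terms. The first fact says that imitation can improve on the bias of the pool.

**Lemma 1.** *Let $Z$ be a margin that either has identically distributed terms or is a difference $\mathrm{Bin}(m_+,p)-\mathrm{Bin}(m_-,p)$. If $\mathbb E[Z]\ge\eta\nu$ with $0<\eta<1$, then*
$$\mathbb P[Z\ge2]-\mathbb P[Z\le-2]\ge\frac{2\eta}{1+\eta^2}\,\mathbb P[|Z|\ge2].$$
*In particular, $\mathbb E[\phi(Z)]\ge4\beta/5$ if $\eta=\beta/2$.*

The second says that a large sample reveals the bias.

**Lemma 2.** *If a margin satisfies $\mathbb E[Z]\ge\eta\nu-1/10$ with $0<\eta\le1/2$, then $\mathbb P[Z\le1]\le2e^{-\eta^2\nu/2}$.*

### 1.3 Related Results

The closest work is [3]. Lemma 1 is essentially the reflection argument in its Lemma 8, and Lemma 2 is a form of its herding lemma. Wan, Xia, Li, and Moscibroda [4] show that the majority rule makes $\Theta(\log n)$ expected mistakes on $G_{n,p}$ for a suitable $p=\Theta(1/\log n)$, and that no topology improves this order. Their upper bounds concern the complete host and specially designed layered graphs. The scale $1/\log n$ has a different role here: it is the threshold for learning on the worst host.

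Lu, Chong, Lu, and Gao [5] prove that random-order learning fails at bounded average degree, and that the majority rule learns on butterfly graphs under a designed order. For Bayesian agents, random-order learning is known on celebrity graphs [6], on certain expanders [7], and on the constructions of Guo, Xiong, and Gao [8]. Majority dynamics with repeated asynchronous updates has been analyzed on sparse expanders [9] and on $G_{n,p}$ [10]. We know of no earlier local condition that guarantees network-wide learning for Definition 1 in random order.

The main tool for Theorem 2 is modeled on Finner's inequality [11] and the read-$k$ tail bound of Gavinsky, Lovett, Saks, and Srinivasan [12]. Those results concern functions of independent variables. We prove a version for the dependent choices of the agents.

### 1.4 Organization of the Paper

Section 2 proves Theorem 1(i), and Sect. 3 proves Theorem 2. Each first derives the theorem from auxiliary lemmas and then proves the lemmas. Appendix A proves Theorem 1(ii). Appendix B derives Corollary 1 and discusses sharpness.

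We repeatedly use Hoeffding's inequality and Hoeffding's lemma [13]. The latter states that $\mathbb E[e^{\lambda X}]\le e^{\lambda\mathbb E[X]+\lambda^2/2}$ for all real $\lambda$ if $X$ lies in an interval of length 2.

## 2 Proof of Theorem 1(i)

Let $\mathcal F_j$ be generated by the first $j$ choices. Given $\mathcal F_{i-1}$, agent $v_i$ observes a margin of size $pd_i$ and mean $p\,x(N_i)$, which is a difference of two binomials.

### 2.1 Outline of the Proof

A single invariant replaces the three phases of [3]. Put $L=\lfloor\beta/(20p)\rfloor$, and call $N_i$ *sound* if
$$x(N_i)\ge\beta d_i/2-2L.$$
An agent rarely notices a deficit of $2L$, yet a pool is very unlikely to accumulate one.

**Lemma 3.** *If $N_i$ is sound, then $\mathbb E[x_{v_i}\mid\mathcal F_{i-1}]\ge7\beta/10$.*

**Lemma 4.** *The probability that some pool is not sound is at most $3\tau(H)e^{-\beta^2/(25p)}$.*

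*Proof (of Theorem 1(i)).* Let $\mathcal G$ be the event that all pools are sound. Lemma 4 gives the first bound. Soundness of $N_i$ is determined by $\mathcal F_{i-1}$. When it holds, the margin $Z$ observed by $v_i$ has conditional mean at least $(\beta/2)pd_i-1/10$. Since $v_i$ can err only if $Z\le1$, Lemma 2 gives the second bound. □

### 2.2 Proofs of Auxiliary Lemmas

*Proof (of Lemma 1).* Let $\rho=(1+\eta)/(1-\eta)$. We claim that $\mathbb P[Z=j]\ge\rho^j\,\mathbb P[Z=-j]$ for $j\ge1$.

With identically distributed terms, the value $1$ is at least $\rho$ times as likely as $-1$. The claim follows by reversing all signs.

In the binomial case we have $m_+\ge\rho m_-$. The outcomes $(i+j,i)$ and $(i,i+j)$ of the two binomials carry the same powers of $p$ and $1-p$. For $i+j\le m_-$,
$$\frac{\binom{m_+}{i+j}\binom{m_-}{i}}{\binom{m_+}{i}\binom{m_-}{i+j}}=\prod_{l=i}^{i+j-1}\frac{m_+-l}{m_--l}\ge\rho^j.$$
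Summing over $i$ proves the claim.

Hence $\mathbb P[Z\ge2]\ge\rho^2\,\mathbb P[Z\le-2]$, which is the stated inequality because $(\rho^2-1)/(\rho^2+1)=2\eta/(1+\eta^2)$. For $\eta=\beta/2$ this ratio is at least $4\beta/5$, and $\phi(Z)=\beta$ when $|Z|\le1$. □

*Proof (of Lemma 2).* Each term $\zeta$ satisfies
$$\mathbb E[e^{-\eta\zeta}]=1+\mathbb P[\zeta\ne0](\cosh\eta-1)-\mathbb E[\zeta]\sinh\eta.$$
Therefore
$$\mathbb P[Z\le1]\le e^\eta\,\mathbb E[e^{-\eta Z}]\le\exp\Big(\eta+\tfrac1{10}\sinh\eta-\nu(\eta\sinh\eta-\cosh\eta+1)\Big).$$
Now use $\eta+\frac1{10}\sinh\eta<\log2$ and $\eta\sinh\eta-\cosh\eta+1=\int_0^\eta u\cosh u\,du\ge\eta^2/2$. □

*Proof (of Lemma 3).* Change $L$ false choices in $N_i$ into correct ones, or all of them if there are fewer. The modified pool has sum at least $\beta d_i/2$, so its margin $Z'$ satisfies $\mathbb E[\phi(Z')]\ge4\beta/5$ by Lemma 1. The true margin differs from $Z'$ only if a changed agent is observed, which has probability at most $pL\le\beta/20$. Since $|\phi|\le1$, the mean drops by at most $\beta/10$. □

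*Proof (of Lemma 4).* Let $I$ be the first index whose pool is not sound, with $I=\infty$ if there is none. Then $\{i<I\}\in\mathcal F_{i-1}$. Fix one of the sets $S$ in the definition of $\tau(H)$, let $\lambda=2\beta/5$, and put
$$X_j=\exp\Big(-\lambda\sum_{i\le j,\ i<I,\ v_i\in S}(x_{v_i}-\beta/2)\Big).$$
By Lemma 3 and Hoeffding's lemma, each new factor has conditional mean at most $e^{-\lambda\beta/5+\lambda^2/2}=1$. Thus $\mathbb E[X_n]\le1$.

If $I<\infty$ and $N_I=S\cap V_{I-1}$, then $X_n>e^{2\lambda L}$. This has probability at most
$$e^{-2\lambda L}\le e^{4\beta/5}e^{-\beta^2/(25p)}\le3e^{-\beta^2/(25p)}.$$
A union bound over the $\tau(H)$ sets completes the proof. □

## 3 Proof of Theorem 2

Put $\gamma=7\beta/10$, $\delta=\beta^2/1000$, and $c=\delta^2/2$. We will take $C_0\ge1$, so (2) is trivial if $\varepsilon>\delta$. Assume therefore that $\varepsilon\le\delta$. Then all degrees are at least $1/\delta$.

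Let each agent $v$ decide at an independent exponential time $T_v$ of mean 1, and write $a(t)=1-e^{-t}$. Let $x_v(t)=0$ for $t<T_v$ and $x_v(t)=x_v$ afterwards. For $y\in\{0,\pm1\}^V$ put $h_u(y)=\sum_{w\in N(u)}y_w$. The vector $x(t)$ is a Markov chain: in state $y$, each zero coordinate $w$ jumps to $\pm1$ at rate $(1\pm\phi(h_w(y)))/2$.

### 3.1 Outline of the Proof

Individual agents can now face a misleading pool with constant probability. We therefore control the average inclination of each agent's undecided neighbors. Define
$$Y_u(y)=\mathbf 1\{y_u=0\}\big(\phi(h_u(y))-\gamma\big),\qquad \sigma_v(y)=\sum_{u\in N(v)}Y_u(y).$$
Agent $v$ is *spoiled* by time $t$ if, for some $r\le t$, we have $x_v(r)=0$ and $\sigma_v(x(r))<1$. Let $B(t)$ be the set of these agents. Since $3\beta\deg(v)/10>1$, the set $B(0)$ is empty.

Unspoiled agents receive choices with average bias at least $\gamma$. By Lemma 1, this should give their own inclinations a bias of at least $4\beta/5>\gamma$, which protects their neighbors in turn. To avoid a circular argument we count all recent choices as false.

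For $s\le t$, let $x^{s,t}$ be obtained from $x(t)$ by replacing each choice made in $(s,t]$ by $-1$. Then
$$x^{s,t}\le x(r)\quad\text{coordinatewise for all }r\in[s,t].\tag{4}$$
Given an agent $v$, let $z^{s,t}$ be a random vector with $z_v^{s,t}=0$ and independent other coordinates satisfying
$$\mathbb P[z^{s,t}_w=1]=a(s)\frac{1+\gamma}2,\qquad\mathbb P[z^{s,t}_w=0]=1-a(t),$$
and taking the value $-1$ otherwise. Their mean is $\gamma a(s)-(a(t)-a(s))$. Hence, for $w\neq v$,
$$a(t)-a(s)\le\beta a(s)/9\quad\Longrightarrow\quad\mathbb E[z^{s,t}_w]\ge(\beta/2)\,a(t).\tag{5}$$

The next lemma compares many unspoiled agents at once with this independent model.

**Lemma 5.** *Let $v\in V$, $0\le s\le t$, $U\subseteq V$, and let $k\ge1$ be real. Suppose that $|U\cap N[w]|\le k$ for all $w\ne v$. Let $g:\mathbb Z\to[1,\infty)$ be nonincreasing and let $g_0\ge1$. Put $F_u(y)=g(h_u(y))$ if $y_u=0$, and $F_u(y)=g_0$ otherwise. Then*
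$$\mathbb E\Big[\prod_{u\in U\setminus B(s)}F_u(x^{s,t})^{1/k}\ \Big|\ T_v>t\Big]\le\prod_{u\in U}\mathbb E\big[F_u(z^{s,t})\big]^{1/k}.$$

Define $t^*$ by $a(t^*)=1-\beta/10$. Applying Lemma 5 on $O(\log 2D)$ successive intervals shows that spoiling is rare up to this time.

**Lemma 6.** *There is $C_0=C_0(\alpha)\ge1$ such that $\mathbb P[v\in B(t^*)]\le(2D)^{C_0}e^{-c/\varepsilon}$ for every $v$.*

*Proof (of Theorem 2).* Let $d=\deg v$. Fix $t>0$ and put $s=\min\{t,t^*\}$. The hypothesis of (5) holds, since either $s=t$ or $a(t)-a(s)\le\beta/10\le\beta a(s)/9$.

Apply Lemma 5 with $U=\{v\}$, $k=1$, $g_0=1$, and $g(h)=1+\mathbf 1\{h\le1\}$. Together with (4) and Lemma 2, this gives
$$\mathbb P\big[v\notin B(s),\ h_v(x(t))\le1\mid T_v>t\big]\le\mathbb P[h_v(z^{s,t})\le1]\le2e^{-\beta^2a(t)d/8}.$$
The process before time $t$ has the same law given $T_v=t$ as given $T_v>t$, and almost surely no other agent decides exactly at $t$. Since $a(T_v)$ is uniform on $[0,1]$,
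$$\mathbb P[v\text{ errs},\ v\notin B(t^*)]\le\int_0^12e^{-\beta^2ad/8}\,da\le\frac{16}{\beta^2d}.$$
Lemma 6 now yields (2). If $\varepsilon\le c_0/\log(2D)$ with $c_0=c/(C_0+1)$, the last term of (2) is at most $1/(2D)$, which gives (3). □

### 3.2 Proofs of Auxiliary Lemmas

*Proof (of Lemma 5).* Conditioning on $T_v>t$ switches off the clock of $v$ during $[0,t]$. Consider two chains $y(r)$ and $z(r)$ on this interval, both started at the zero vector. In both, each zero coordinate $w\ne v$ jumps at rate 1. Up to time $s$, its new value has mean $\phi(h_w(y))$ in the first chain and mean $\gamma$ in the second. After time $s$, its new value is $-1$ in both. We take $y(r)=x(r)$ for $r\le s$ and $y(t)=x^{s,t}$, while $z(t)$ has the law of $z^{s,t}$. Let $\mathcal L_r$ and $\mathcal L^0_r$ be the respective generators.

*One agent.* Let $\Psi_u(r,y)\ge1$ be the mean of $F_u(z(t))$ when the second chain starts from $y$ at time $r$. It satisfies the backward equation $(\partial_r+\mathcal L_r^0)\Psi_u=0$ for $r\ne s$. We claim that
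$$(\partial_r+\mathcal L_r)\Psi_u(r,y(r))\le0\qquad\text{whenever }u\notin B(\min\{r,s\}).\tag{6}$$

For $r>s$ the generators agree, so (6) holds. If $y_u\ne0$, then $\Psi_u$ remains equal to $g_0$, and (6) holds again.

Suppose that $r<s$ and $y_u=0$. Then $\Psi_u(r,y)$ depends on $y$ only through $h_u(y)$ and the number of zeros in $N(u)$, and it is nonincreasing in $h_u(y)$. For a zero coordinate $w\ne v$, consider the value of $\Psi_u$ after $w$ jumps to $-1$, minus its value after $w$ jumps to $1$. This difference is the same number $\Lambda\ge0$ for all $w\in N(u)$. It vanishes for all other $w$, including $w=u$. Consequently,
$$(\partial_r+\mathcal L_r)\Psi_u=(\mathcal L_r-\mathcal L_r^0)\Psi_u=-\frac\Lambda2\sum_{w\in N(u)\setminus\{v\}}Y_w(y)\le-\frac\Lambda2\big(\sigma_u(y)-1\big),$$
where we used $Y_v\le1$. An undecided, unspoiled agent has $\sigma_u\ge1$, which proves (6).

*Many agents.* For a fixed $W\subseteq U$, let $\Pi_W=\prod_{u\in W}\Psi_u^{1/k}$. A jump at $w\ne v$ multiplies each $\Psi_u$ by some $\rho_u>0$, and $\rho_u=1$ unless $u\in N[w]$. At most $k$ of these ratios differ from 1, so the weighted AM–GM inequality gives
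$$\prod_{u\in W}\rho_u^{1/k}-1\le\frac1k\sum_{u\in W}(\rho_u-1).$$
Multiplying by the jump rates, summing, and adding the time derivative, we obtain
$$(\partial_r+\mathcal L_r)\Pi_W\le\frac{\Pi_W}{k}\sum_{u\in W}\frac{(\partial_r+\mathcal L_r)\Psi_u}{\Psi_u}.\tag{7}$$

Now let $W(r)=U\setminus B(\min\{r,s\})$. The pair $(y(r),W(r))$ is a finite-state Markov chain. The set $W(r)$ changes only at jumps of $y$, and only by shrinking. Since every $\Psi_u\ge1$, shrinking $W$ cannot increase $\Pi_W$. By (6), (7), and Dynkin's formula, $\Pi_{W(r)}(r,y(r))$ is a supermartingale. Comparing times $t$ and $0$ proves the lemma. □

*Proof (of Lemma 6).* Define $0=t_0<t_1<\dots<t_J=t^*$ by
$$a(t_1)=\frac{\delta}{2D},\qquad a(t_{j+1})=\min\{(1+\delta/2)\,a(t_j),\ a(t^*)\}\quad(j\ge1).$$
Then $J=O(\log2D)$, with a constant depending only on $\alpha$. Let $f_j=\max_v\mathbb P[v\in B(t_j)]$. It suffices to prove
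$$f_j\le(1+1/\delta)f_{j-1}+2e^{-c/\varepsilon},\tag{8}$$
because $f_0=0$ then gives $f_J\le(1+1/\delta)^Je^{-c/\varepsilon}$.

Fix $v$ and $j$, and write $d=\deg v$, $s=t_{j-1}$, and $t=t_j$. We first bound the means in the independent model. Let $u\in N(v)$. For $j\ge2$, (5) and Lemma 1 give $\mathbb E[\phi(h_u(z^{s,t}))]\ge4\beta/5$. For $j=1$ the same bound holds, since $h_u(z^{s,t})\ne0$ with probability at most $\delta/2$. The coordinate $z_u^{s,t}$ is independent of $h_u(z^{s,t})$, so
$$\mathbb E[Y_u(z^{s,t})]\ge(1-a(t))\frac\beta{10}\ge\frac{\beta^2}{100}=10\delta.\tag{9}$$

Consider the following two conditions.

(a) At most $\delta d$ neighbors of $v$ belong to $B(s)$.

(b) At most $\delta d$ neighbors of $v$ decide in $(s,t]$.

By Markov's inequality, (a) fails with probability at most $f_{j-1}/\delta$. Since $a(t)-a(s)\le\delta/2$, Hoeffding's inequality shows that (b) fails with probability at most $e^{-\delta^2d/2}\le e^{-c/\varepsilon}$.

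Let $\mathcal E$ be the event that (a) and (b) hold and $v\in B(t)\setminus B(s)$. An agent becomes spoiled while undecided, so increasing $T_v$ with all other randomness fixed preserves $\mathcal E$. Hence $\mathbb P[\mathcal E]\le\mathbb P[\mathcal E\mid T_v>t]$.

On $\mathcal E$ there is $r\in(s,t]$ with $\sigma_v(x(r))<1$. If $T_u\notin(s,t]$, then $Y_u(x^{s,t})\le Y_u(x(r))$ by (4). Otherwise $Y_u(x^{s,t})=0\le Y_u(x(r))+2$. Thus (b) gives
$$\sum_{u\in N(v)}Y_u(x^{s,t})\le1+2\delta d\le3\delta d.$$
Since $0\le1-Y_u\le3$, condition (a) implies
$$\sum_{u\in N(v)\setminus B(s)}\big(1-Y_u(x^{s,t})\big)\ge(1-6\delta)d.\tag{10}$$

Apply Lemma 5 with $U=N(v)$, $k=\varepsilon d$, and $F_u=e^{\lambda(1-Y_u)}$, where $\lambda=4\delta$. As $Y_u\in[-1-\gamma,1-\gamma]$, Hoeffding's lemma and (9) give $\mathbb E[F_u(z^{s,t})]\le e^{\lambda(1-10\delta)+\lambda^2/2}$. By (10) and Markov's inequality,
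$$\mathbb P[\mathcal E\mid T_v>t]\le\exp\Big(\frac{\lambda(1-10\delta)+\lambda^2/2-\lambda(1-6\delta)}{\varepsilon}\Big)=e^{-8\delta^2/\varepsilon}\le e^{-c/\varepsilon}.$$
If $v\in B(t)$, then $v\in B(s)$, or (a) or (b) fails, or $\mathcal E$ occurs. This proves (8). □

## A Proof of Theorem 1(ii)

The host contains many independent groups, one of which is likely to be misleading. It is a familiar fact that a majority gate with one fixed input computes the OR of its other two inputs. We show that $v_1$ can serve as the fixed input, although each agent sees her with probability at most $p$. When $v_1$ errs, a chain of such gates passes the mistake of any one group to everybody.

Put $q=1-\alpha$ and
$$r=\lceil200/p\rceil,\qquad m=\lceil8/(qp^2)\rceil,\qquad\kappa=\beta(1-p)^m/5,\qquad\varrho=\tfrac1{16}e^{-4r\beta^2/q}.$$

**Lemma 7.** *Let $R$ consist of $r$ agents with empty pools, and call $R$ misleading if $x(R)\le-\beta r$. This event has probability at least $\varrho$. Given any misleading choices in $R$, an agent $u$ with pool $R$ has $\mathbb E[x_u]\le-2\kappa$.*

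*Proof.* The event $\mathcal A$ that $R$ is misleading says that at least $\alpha r$ of its signals are false. Let $\mathbb Q$ be the law under which each of these signals is false with probability $\alpha$. A variable $\mathrm{Bin}(r,\alpha)$ with $\alpha>1/r$ is at least its mean with probability greater than $1/4$ [14]. So $\mathbb Q[\mathcal A]\ge1/4$.

The relative entropy of $\mathbb Q$ with respect to the true law is $r\beta\log(\alpha/q)\le r\beta^2/q$. The data processing inequality gives
$$\mathbb Q[\mathcal A]\log(1/\mathbb P[\mathcal A])\le r\beta^2/q+\log2,$$
and hence $\mathbb P[\mathcal A]\ge\varrho$.

Let $Z$ be the margin observed by $u$. For $|t|\le\pi$,
$$|\mathbb E[e^{itZ}]|=\big(1-4p(1-p)\sin^2(t/2)\big)^{r/2}\le e^{-200t^2/\pi^2},$$
since $rp(1-p)\ge100$. By Fourier inversion, each value of $Z$ has probability at most $1/10$. Thus $\mathbb P[|Z|\le1]\le3/10$. Lemma 1, applied to $-Z$ with $\eta=\beta$, gives
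$$\mathbb E[\phi(Z)]\le-\tfrac7{10}\beta+\tfrac3{10}\beta\le-2\kappa.\qquad\square$$

**Lemma 8.** *Let $U$ and $W$ be sets of $m$ agents, neither containing $v_1$. Let $u$ and $u'$ have pools $U\cup\{v_1\}$ and $W\cup\{v_1\}$. Condition on any choices in these pools such that $v_1$ errs and at least one of $U$ and $W$ errs unanimously. Then $\mathbb E[x_u+x_{u'}]\le-4\kappa$.*

*Proof.* By symmetry, assume that all of $U$ errs. Then
$$\mathbb P[u\text{ is correct}]\le\mathbb P[\mathrm{Bin}(m+1,p)\le1]=(1+mp)(1-p)^m.$$
By monotonicity, $u'$ is least likely to err when all of $W$ is correct. Even then she errs if she sees $v_1$, sees exactly two members of $W$, and has a false signal. Therefore
$$\mathbb P[u'\text{ errs}]\ge qp^3\binom m2(1-p)^{m-2}\ge\frac{qp^3m^2}4(1-p)^m\ge2mp(1-p)^m.$$
Since $mp\ge2$, we obtain
$$\mathbb E[x_u+x_{u'}]=2\big(\mathbb P[u\text{ is correct}]-\mathbb P[u'\text{ errs}]\big)\le-2(1-p)^m\le-4\kappa.\qquad\square$$

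**Lemma 9.** *Let $A$ be a set of at least $K$ agents whose choices, given the past, are independent with $\mathbb E[x(A)]\le-2\kappa|A|$. Then an agent with pool $A$ is correct with conditional probability at most $3e^{-\kappa^2pK/2}$.*

*Proof.* By Hoeffding's inequality, $x(A)\le-\kappa|A|$ except with probability $e^{-\kappa^2K/2}$. On this event, apply Lemma 2 with $\eta=\kappa$ to the negative of the observed margin. □

*Proof (of Theorem 1(ii)).* Set
$$\ell=\lceil\varrho^{-1}\log(2/\xi)\rceil,\qquad K=m+\Big\lceil\frac{2048\,\ell}{\xi\kappa^4p^2}\Big\rceil,\qquad k=32\ell K.$$
We define $H$ by listing the agents in order with their pools. First come $v_1$ and a set $W_0$ of $m$ agents, all with empty pools. Then, for $j=1,\dots,\ell$, come the following six groups.

| Group | Size | Pool of each member |
|---|---|---|
| $R_j$ | $r$ | $\emptyset$ |
| $Q_j$ | $K$ | $R_j$ |
| $U_j$ | $m$ | $Q_j$ |
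| $A_j$ | $K$ | $U_j\cup\{v_1\}$ |
| $A'_j$ | $K$ | $W_{j-1}\cup\{v_1\}$ |
| $W_j$ | $m$ | $A_j\cup A'_j$ |

Since $K\ge\max\{r,m\}$, this uses at most $8\ell K=k/4$ agents. The remaining agents of $V_k$ form a set $F$ and have pool $A_\ell\cup A'_\ell$. Every $v_i$ with $i>k$ has pool $V_{i-1}$.

All missing edges lie inside $V_k$, and $\tau(H)\le5\ell+2$. We have $r\le201/p$, $m\le 9/(qp^2)$, and $(1-p)^m\ge e^{-2pm}\ge e^{-18/(qp)}$. These inequalities give the stated bounds on $\tau(H)$ and $k$ for a sufficiently large absolute constant $C$.

Condition on $v_1$ erring, which has probability $q$. By Lemma 7, some $R_j$ is misleading with probability at least $1-e^{-\varrho\ell}\ge1-\xi/2$. There are no edges inside $Q_j$ or inside $A_j\cup A'_j$, so the choices within each of these sets are independent given the past. Lemmas 7–9 and a union bound over at most $k$ agents show that, except with probability $3ke^{-\kappa^2pK/2}$, the following hold for every $j$:

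- If $R_j$ is misleading, then all of $U_j$ errs.
- If all of $U_j$ or all of $W_{j-1}$ errs, then all of $W_j$ errs. For $j=\ell$, so does all of $F$.

By induction on $j$, one misleading group then makes all of $F$ err, and so $x(V_k)\le-k/2$. As long as the subsequent agents err, $x(V_i)\le-i/2$ remains true. By Lemma 2, the conditional probability that any of them is correct is at most
$$\sum_{i\ge k}2e^{-pi/8}\le\frac{18}pe^{-pk/8}\le ke^{-\kappa^2pK/2}.$$
Finally, the inequality $e^{-y}\le2/y^2$ gives
$$4ke^{-\kappa^2pK/2}\le\frac{1024\,\ell}{\kappa^4p^2K}\le\frac\xi2.$$
Thus, given that $v_1$ errs, all agents after $v_k$ err with probability at least $1-\xi$. □

## B The Threshold and Remarks on Sharpness

*Proof (of Corollary 1).* In (i), Theorem 1(i) gives $\mathbb P[\overline{\mathcal G}]\le3n^{-1/25}$. Under the degree condition, the expected number of mistakes is therefore $o(n)$, and Markov's inequality applies. Conversely, $v_i$ observes nobody and errs with probability $(1-\alpha)(1-p)^{d_i}\ge(1-\alpha)e^{-2pd_i}$. So the degree condition is necessary.

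For (ii), apply Theorem 1(ii) with $\xi=n^{-1/20}$ and $C_\alpha=4C/(1-\alpha)$. Then $k\le\beta^{-4}n^{9/20}\le\sqrt n$ for large $n$. The matching upper bound on the probability is Remark 1. □

*Remark 1.* No agent errs with probability greater than $1-\alpha$ on any network. For a fixed graph and order, her choice is an odd, monotone function of the signals. Hence any two sets of false signals that make her err must intersect. The biased Erdős–Ko–Rado theorem (see [15]) says that an intersecting family has measure at most $q$ when elements are included independently with probability $q\le1/2$.

*Remark 2.* For fixed $\alpha$, the exponent $1/p$ in (1) has the right order, as was also observed in [4]. On $G_{n,p}$ all agents err with probability
$$\prod_{j=0}^{n-1}\big(1-\alpha\,\mathbb P[\mathrm{Bin}(j,p)\le1]\big)\ge(1-\alpha)^{2/p},$$
because $1-\alpha y\ge(1-\alpha)^y$ on $[0,1]$ and $\sum_{j\ge0}\mathbb P[\mathrm{Bin}(j,p)\le1]=2/p$.

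*Remark 3.* For constant $p$, the overlap of $G_{n,p}$ tends to $p$ in probability. By Remark 2, a small constant overlap therefore does not suffice for (3). We do not know whether $\varepsilon\to0$ alone forces the error probabilities in Theorem 2 to vanish. We have also not determined the exact constant in the threshold of Corollary 1.
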